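# The Largest Bicluster in Correlated Data: A Sharp Threshold in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bicluster of an $n\times m$ matrix over a finite alphabet is a submatrix with identical rows. Park and Szpankowski showed that for a memoryless source the bicluster of largest area is skinny: one side is bounded and the area is linear. We study the same question for correlated data. The matrix is obtained by quantizing a Gaussian factor model with any number of factors, of arbitrary strengths $\lambda_1\ge\lambda_2\ge\cdots$, and $n,m$ are polynomially related. We determine all shapes of biclusters that occur with high probability, up to a factor $n^{o(1)}$ in each side. We then prove a sharp transition in the effective dimension $d_*=\sum_k\log_2(1+\lambda_k^2/\lambda_1^2)$. If $d_*\ge(2+\varepsilon)\log_2\min(n,m)$, every largest bicluster has a bounded side. If $d_*\le(2-\varepsilon)\log_2\min(n,m)$, both sides grow polynomially and the area is superlinear, with an exponent that we compute.

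**Keywords:** Bicluster, statistical significance, factor model, biclique, phase transition, transportation inequality.

## 1 Introduction

Biclustering looks for a set of genes that behave alike on a set of conditions. After the expression levels are discretized, this means finding a large submatrix with identical rows. Such submatrices also arise by chance. A discovered bicluster is therefore compared with the largest one in a reference model that has no clusters.

Park and Szpankowski (2005) analyzed the memoryless reference model. They found that the largest square bicluster has logarithmic side, while the largest bicluster of any shape has one bounded side and area of order $\max(n,m)$. This explained the skinny biclusters seen by Lonardi et al. (2006).

Expression data, however, are correlated even when they have no clusters. Unobserved technical and biological factors act on many genes at once (cf. Leek and Storey (2007)). A natural reference model is then a Gaussian factor model, in which each gene and each condition has a random vector of loadings. To use it, one must know how much correlation the skinny law tolerates and what replaces the law when it fails.

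We answer both questions for every sequence of factor strengths, assuming that $n$ and $m$ are polynomially related. Theorem 2.1 describes the shapes of chance biclusters up to factors $n^{o(1)}$. Theorem 2.2 shows that the skinny law has a sharp threshold at effective dimension $2\log_2\min(n,m)$, and gives the exponent of the area below it. Neither the threshold nor the exponents depend on the fixed quantizer.

Very little correlation is needed to cross the threshold. In an $n\times n$ matrix, one factor that explains a fraction $(1/2+\varepsilon)/\log n$ of the variance already produces chance biclusters polynomially larger than the memoryless benchmark.

The threshold has a simple heuristic explanation when there are $d$ equal factors. If $a$ rows have pairwise correlation $\rho$, they agree in sign with probability roughly $a^{-(1-\rho)/\rho}$. Adding rows therefore increases the area when $\rho>1/2$. This correlation is reached by rows whose loadings are within $45^\circ$ of one direction, and there are about $n2^{-d/2}$ such rows. The main work is to exclude all other configurations, for an arbitrary spectrum.

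For independent entries, Sun and Nobel (2008) sharpened the result on squares, and Pourmoradnasseri and Theis (2016) treated the area when the density varies with $n$. Models with latent variables have been studied mainly through cliques. Doležal et al. (2017) handled kernels bounded away from 0 and 1. McKinley (2019) found polynomial cliques for kernels on $[0,1]^2$ that approach 1. Devroye et al. (2011) bounded the clique number of high-dimensional spherical geometric graphs. Anisotropic and bipartite Gaussian models appear in work on detecting geometry (cf. Eldan and Mikulincer (2020); Göbel et al. (2026)). We know of no earlier determination of the bicluster exponents or of the threshold in these models.

Our main tool is a Gaussian isoperimetric inequality for a bilinear form. Unequal strengths rule out spherical symmetrization, so we use the transportation method of Marton (1986) and Talagrand (1996). The idea of applying a transport map to a partially correlated Gaussian pair is from Bai et al. (2020). Related two-measure inequalities are in Fathi (2018) and Courtade and Liu (2021). To treat every spectrum, we use two triangular maps with opposite coordinate orders. We pass from the inequality to the random matrix by the fingerprint method of Kleitman and Winston (1982).

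Section 2 states the results and Section 3 proves them. Some elementary calculations are in the appendix.

## 2 Main Results

Let $\lambda_1\ge\dots\ge\lambda_d>0$ with $\sum_k\lambda_k^2=1$. Let $u_1,\dots,u_n,v_1,\dots,v_m$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$X_{ij}=\sum_{k=1}^d\lambda_k u_{ik}v_{jk}.$$
Fix a partition of the real line into $V\ge2$ intervals of positive length, and let $M_{ij}$ be the index of the interval containing $X_{ij}$. An $a\times b$ *bicluster* is a submatrix of $M$ with $a$ identical rows and $b$ columns. Let $W_{n,m}$ be the largest area $ab$ of a bicluster.

Logarithms are natural unless a base is shown. We write
$$N=\max(n,m),\qquad \ell=\log\min(n,m),$$
and assume that $\ell\to\infty$ and $\log N\le\kappa\ell$ for a constant $\kappa\ge1$. The dimension $d$ and the strengths $\lambda_k$ may depend on $n,m$ in any way. The abbreviation whp means with probability tending to one, uniformly over these choices. Put
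$$\tau_k=\lambda_k^2/\lambda_1^2,\qquad R=\frac12\sum_k\log(1+\tau_k).$$
The threshold in the abstract is $R=\ell$. Note that $\frac12\log 2\le\lambda_1^2R\le\frac12$.

For $c=(c_1,c_2)\in(0,\infty)^2$, let $w_k$ be the unique root in $(0,\min(c_1,c_2))$ of
$$w(1+w)=\tau_k(c_1-w)(c_2-w).\tag{1}$$
Define
$$\alpha(c)=-\frac12\sum_k\log\Big(1-\frac{w_k}{c_1}\Big),\quad \beta(c)=-\frac12\sum_k\log\Big(1-\frac{w_k}{c_2}\Big),\quad \omega(c)=\frac12\sum_k\log(1+w_k).$$
Let $\mathcal B$ be the set of pairs $(a,b)$ of positive reals such that, for some $c$,
$$a\le ne^{-\alpha(c)},\qquad b\le me^{-\beta(c)},\qquad \min(a,b)\le e^{\omega(c)}.\tag{2}$$

**Theorem 2.1** *For each fixed $\varepsilon\in(0,1)$, the following hold whp.*

*(i) Every $a\times b$ bicluster satisfies $(ae^{-\varepsilon\ell},be^{-\varepsilon\ell})\in\mathcal B$.*

*(ii) For every $(a,b)\in\mathcal B$, there is a bicluster with at least $ae^{-\varepsilon\ell}$ rows and at least $be^{-\varepsilon\ell}$ columns.*

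The largest area is governed by the line $c=(t,t+1)$, $t>0$. If $R<\ell$, exactly one point of this line satisfies $\alpha+\omega=\ell$, by Lemma 3.1(e) below. Let $\Gamma$ be the value of $\omega-\beta$ at that point. If $R\ge\ell$, let $\Gamma=0$.

**Theorem 2.2** *Fix $\varepsilon\in(0,1)$.*

*(i) If $R\ge(1+\varepsilon)\ell$, there is a constant $K$ such that whp every bicluster of largest area has at most $K$ rows or at most $K$ columns. In particular, $N/V\le W_{n,m}\le KN$.*

*(ii) If $R\le(1-\varepsilon)\ell$, then whp $W_{n,m}\ge Ne^{\varepsilon^2\ell/5}$. In particular, both sides of every largest bicluster are at least $\min(n,m)^{\varepsilon^2/5}$.*

*(iii) For all values of $R$, whp*
$$\big|\log(W_{n,m}/N)-\Gamma\big|\le\varepsilon\ell .$$
*Moreover, $\Gamma\ge(\sqrt\ell-\sqrt R)^2$ when $R<\ell$.*

The constant $K$ depends only on $\varepsilon$, $\kappa$ and the quantizer. In case (i), enumerating the bounded side finds a largest bicluster in polynomial time whp, although the maximum edge biclique problem is NP-complete (cf. Peeters (2003)). In the window $R\sim\ell$ we prove only that $W_{n,m}=N^{1+o(1)}$.

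Far above the threshold, the memoryless constant also survives.

**Corollary 2.1** *Let $p_1,\dots,p_V$ be the standard normal probabilities of the intervals, and let $P_a=\sum_sp_s^a$. If $R/\ell\to\infty$, then whp*
$$W_{n,m}=(1+o(1))\max\Big\{m\max_{a\in\mathbb N}aP_a,\ n\max_{b\in\mathbb N}bp_{\max}^b\Big\}.$$

**Example 2.1** Suppose the $d$ factors are equal. The threshold is then $d=2\log_2\min(n,m)$. On the line $c=(t,t+1)$ we have $w_k=t/2$. Writing $z=\min(n,m)^{2/d}$, we obtain for $z>2$
$$W_{n,m}=N^{1+o(1)}\left(\frac{z^2}{4(z-1)}\right)^{d/2}.$$
For $n=m$ and $d=\log_2n$, the exponent of $n$ is $1+\frac12\log_2\frac43\approx1.208$.

**Example 2.2** Add independent Gaussian noise of variance $\lambda_0^2$ to each entry, where now $\lambda_0^2+\sum_{k\ge1}\lambda_k^2=1$. By the central limit theorem, for fixed $n,m$ this is the limit of adding $L\to\infty$ factors of strength $\lambda_0/\sqrt L$. Theorem 2.2 is uniform in the spectrum, so it passes to this limit. With $\tau_0=\lambda_0^2/\lambda_1^2$, one adds $\tau_0/2$, $\tau_0c_2/2$, $\tau_0c_1/2$ and $\tau_0c_1c_2/2$ to $R$, $\alpha$, $\beta$ and $\omega$, respectively.

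Take $n=m$ and one factor plus noise, with $\lambda_1^2=g/\log n$ for a constant $g>0$. The largest bicluster is skinny if $g<1/2$. If $g>1/2$, then
$$W_{n,n}=n^{1+(1-1/\sqrt{2g})^2+o(1)}.$$

**Remark.** Both theorems also hold for bicliques of the bipartite geometric graph with edge set $\{(i,j):X_{ij}>0\}$, with $N/V$ replaced by $N/3$. Indeed, a biclique is a bicluster, the main construction below has only positive entries, and about half the entries of a given row or column are positive.

## 3 Analysis

Fix $h\ge1$ such that all finite endpoints of the intervals lie in $(-h,h)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Put $\Lambda=\mathrm{diag}(\lambda_k)$ and $Z(u,v)=\langle u,\Lambda v\rangle$. For a parameter $c$, write
$$x_k=1-\frac{w_k}{c_1},\quad y_k=1-\frac{w_k}{c_2},\quad \rho_k=\sqrt{\frac{w_k}{1+w_k}},\quad \theta=\sqrt{c_1c_2},\quad S=\sum_kw_k .$$
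Thus $\omega=-\frac12\sum_k\log(1-\rho_k^2)$. From (1) and $\log z\le z-1$ we get
$$w_k(1+w_k)=\theta^2\tau_kx_ky_k,\qquad 2\omega\le S\le2\min(c_1\alpha,c_2\beta).\tag{3}$$
Let $D(x)=\frac12(x-1-\log x)$. The following facts are proved in the appendix.

**Lemma 3.1**

*(a) For any $p,q,r>0$ there is $c$ with $\omega=r$ such that either $\alpha\le p$ and $\beta\le q$, or $\alpha>p$ and $\beta>q$.*

*(b) For every $c$, we have $16\lambda_1^2\alpha\beta\ge\min(\alpha,\beta,\omega)$.*

*(c) Let $s_1,s_2\ge0$ and $x',y'\in(0,\infty)^d$ satisfy $s_1^2/2+\sum_kD(x_k')\le p$ and $s_2^2/2+\sum_kD(y_k')\le q$. Then, for every $c$,*
$$\theta\Big(s_1s_2-\sum_k\rho_k\sqrt{\tau_kx_k'y_k'}\Big)\le c_1(p-\alpha)+c_2(q-\beta).$$

*(d) If $\alpha+\beta<R$, then $\omega\le\beta(\alpha+\beta)/R$.*

*(e) Along $c=(t,t+1)$, the functions $\alpha,\beta,\omega$ are smooth and nondecreasing, and $\omega$ increases strictly to infinity. As $t\to0$, $(\alpha,\beta,\omega)\to(R,0,0)$. Moreover,*
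$$d\omega=t\,d\alpha+(t+1)\,d\beta,\qquad \alpha+\omega\le(1+t)^2R.$$

### 3.1 A Gaussian inequality

For independent $u,v\sim\gamma$, define
$$\delta(p,q)=\inf\ \Pr\{Z(u,v)<-h\mid u\in F,\ v\in G\}.$$
The infimum is over Borel sets with $\gamma(F)\ge e^{-p}$ and $\gamma(G)\ge e^{-q}$.

**Lemma 3.2** *For each $\eta\in(0,1]$ there is $C=C(\eta,h)$ with the following property. Let $p,q,r\ge C$, and suppose that no $c$ satisfies*
$$\alpha(c)\le(1+\eta)p,\qquad\beta(c)\le(1+\eta)q,\qquad\omega(c)=r.\tag{4}$$
*Then*
$$\delta(p,q)\ge\big[(1+\lambda_1^2p)(q+r)\big]^{-C}e^{-(1+\eta)r}.$$

**Proof.** By Lemma 3.1(a), choose $c$ with $\omega=r$, $\alpha>(1+\eta)p$ and $\beta>(1+\eta)q$. For large $C$, Lemma 3.1(b) gives
$$2\lambda_1\sqrt{(\alpha-p)(\beta-q)}\ge\eta\lambda_1\sqrt{\alpha\beta}\ge h+1.\tag{5}$$
We bound $(\mu\otimes\nu)\{Z<-h\}$ for all probability measures with $d\mu/d\gamma\le e^p$ and $d\nu/d\gamma\le e^q$. We may assume that both densities are smooth and bounded away from zero. Indeed, Ornstein–Uhlenbeck smoothing and mixing with $\gamma$ preserve the upper bounds and give approximations in total variation. In this proof, subscripts on $u,v$ denote coordinates.

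*Step 1: triangular maps.* Let $g\sim\gamma$, and generate $u=T(g)\sim\mu$ by the Knothe map. Thus $u_k=T_k(g_1,\dots,g_k)$, where $T_k$ increases in $g_k$ and transports it to the conditional law of $u_k$ given $u_1,\dots,u_{k-1}$. These conditional densities are within constant factors of the normal density. Hence $\partial_kT_k$ is continuous, bounded, and bounded away from zero.

Define $x_k'$ by $\frac12\log x_k'=\mathbf E\log\partial_kT_k$. The change of variables formula gives
$$p\ge\mathbf E\log\frac{d\mu}{d\gamma}(u)=\frac12\sum_k\big(\mathbf Eu_k^2-1-\log x_k'\big).$$
By Gaussian integration by parts and Jensen's inequality,
$$\operatorname{Var}u_k\ge(\mathbf Eu_kg_k)^2=(\mathbf E\partial_kT_k)^2\ge x_k'.$$
So $s_1=|\mathbf Eu|$ satisfies $s_1^2/2+\sum_kD(x_k')\le p$.

Generate $v=T^*(g')\sim\nu$ in the opposite order, so that $v_k=T_k^*(g_k',\dots,g_d')$. Define $y_k'$ and $s_2$ in the same way. Then $s_2^2/2+\sum_kD(y_k')\le q$.

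*Step 2: a coupling.* Under a measure $\pi$, let the pairs $(g_k,g_k')$ be independent Gaussian pairs with standard marginals and correlations $-\rho_k$. Given $(g_k,g_k')$, the variable $u_k$ depends only on earlier pairs and $v_k$ only on later pairs. They are therefore conditionally independent, and
$$\operatorname{Cov}_\pi(u_k,v_k)=\operatorname{Cov}_\pi(\varphi(g_k),\psi(g_k')),$$
where $\varphi(z)=\mathbf E[u_k\mid g_k=z]$ and $\psi(z)=\mathbf E[v_k\mid g_k'=z]$.

Jensen's inequality gives $\mathbf E\log\varphi'\ge\frac12\log x_k'$ and $\mathbf E\log\psi'\ge\frac12\log y_k'$. Let $\mathbf E_z$ denote expectation when the correlation is $z$. The Gaussian covariance identity and Jensen's inequality now give
$$\operatorname{Cov}_\pi(u_k,v_k)=-\int_{-\rho_k}^0\mathbf E_z[\varphi'(g_k)\psi'(g_k')]\,dz\le-\rho_k\sqrt{x_k'y_k'}.$$
By Lemma 3.1(c) and (5),
$$\mathbf E_\pi Z\le\lambda_1\Big(s_1s_2-\sum_k\rho_k\sqrt{\tau_kx_k'y_k'}\Big)\le-\frac{\lambda_1}{\theta}\big(c_1(\alpha-p)+c_2(\beta-q)\big)\le-h-1.\tag{6}$$

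*Step 3: the cost of the coupling.* Let $L=d\pi/d(\gamma\otimes\gamma)$. Under $\pi$, the variable $\log L$ has the law of $r+\frac12\sum_k\rho_k(\xi_k^2-\xi_k'^2)$, with independent standard normals $\xi_k,\xi_k'$. For $0<z\le1$, it follows that
$$\mathbf E_\pi L^z=e^{zr}\prod_k(1-z^2\rho_k^2)^{-1/2}\le e^{z(1+z)r}.$$
Under $\gamma\otimes\gamma$ the pair $(u,v)$ has law $\mu\otimes\nu$. Hence Hölder's inequality gives, for every event $A$ determined by $(u,v)$,
$$\pi(A)\le e^{zr}\,(\mu\otimes\nu)(A)^{z/(1+z)}.\tag{7}$$

*Step 4: from the mean to a probability.* Write $Z=|\Lambda u|\,Y$. Gaussian concentration gives
$$\mu\{|\Lambda u|>1+\lambda_1s\}\le e^{p-s^2/2}.$$
Under $\mu\otimes\gamma$ the variable $Y$ is standard normal, so $(\mu\otimes\nu)\{|Y|>s\}\le2e^{q-s^2/2}$. By (7) with $z=1$,
$$\pi\{|Y|>s\}\le\sqrt2\,e^{r+q/2-s^2/4}.$$
Integrating these tails, we obtain for an absolute constant $C_0$
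$$\mathbf E_\pi Z^2\le\big(\mathbf E|\Lambda u|^4\;\mathbf E_\pi Y^4\big)^{1/2}\le B:=C_0(1+\lambda_1^2p)(q+r).$$
By (6),
$$1\le\mathbf E_\pi\big[|Z|\,\mathbf 1_{\{Z<-h\}}\big]\le\big(B\,\pi\{Z<-h\}\big)^{1/2}.$$
Finally, (7) with $z=\eta$ gives $(\mu\otimes\nu)\{Z<-h\}\ge B^{-1-1/\eta}e^{-(1+\eta)r}$. This proves the lemma for large $C$. ∎

### 3.2 Proof of Theorem 2.1

Call a submatrix of $X$ *high* if all its entries are at least $-h$. Each quantization interval lies in $[-h,\infty)$ or in $(-\infty,h]$. An $a\times b$ bicluster therefore yields an $a\times\lceil b/2\rceil$ high submatrix of $X$ or of $-X$. The matrices $-X$ and $X^{\mathsf T}$ follow the same model as $X$, the latter with $n$ and $m$ exchanged. So, for upper bounds, it suffices to treat high submatrices of $X$ with no more rows than columns.

For a row set $I$, put
$$G_I=\{v:\ Z(u_i,v)\ge-h\text{ for all }i\in I\}.$$

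**Lemma 3.3** *Whp, every high submatrix $I\times J$ with $1\le|I|\le|J|/(4\log n)$ satisfies $\gamma(G_I)\ge|J|/(4m)$.*

**Proof.** Given the $u_i$, the number $B_I$ of indices $j$ with $v_j\in G_I$ is binomial, and $\mathbf Ee^{B_I}\le e^{2m\gamma(G_I)}$. So the inequality
$$B_I\le2m\gamma(G_I)+2|I|\log n$$
fails with probability at most $n^{-2|I|}$. These probabilities sum to $o(1)$ over nonempty $I$. Since $|J|\le B_I$, the lemma follows. ∎

**Lemma 3.4** *Let $a$ be an integer, let $p,q>0$, and suppose that $f:=q/\delta(p,q)\le a/2$. Then*
$$\Pr\{\gamma(G_I)\ge e^{-q}\text{ for some }I\text{ with }|I|=a\}\le(n+1)^f\left(\frac{2ne^{1-p}}a\right)^{a/2}.$$

**Proof.** Write $\delta=\delta(p,q)$. For a row set $I_0$ with $\gamma(G_{I_0})\ge e^{-q}$, let
$$F_{I_0}=\big\{u:\ \Pr\nolimits_v\{Z(u,v)<-h\mid v\in G_{I_0}\}<\delta\big\}.$$
For other row sets let $F_{I_0}$ be empty. The definition of $\delta$ implies $\gamma(F_{I_0})<e^{-p}$.

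Suppose that $I$ is as in the event. Start from $I_0=\emptyset$. While some $i\in I$ has $u_i\notin F_{I_0}$, add it to $I_0$. Each step multiplies $\gamma(G_{I_0})$ by at most $1-\delta$, and always $G_{I_0}\supseteq G_I$. The process thus stops with $|I_0|\le f$. At that point at least $k=\lceil a/2\rceil$ rows outside $I_0$ have their vectors in $F_{I_0}$.

For a fixed $I_0$, those vectors are independent of $F_{I_0}$. The probability of this outcome is at most $\binom nke^{-pk}\le(2ne^{1-p}/a)^k$. We may assume that the base is at most one, since otherwise the lemma is trivial. There are at most $(n+1)^f$ choices of $I_0$. ∎

**Proof of (i).** Fix reals $1\le a\le b$ with $a\le n$, $b\le m$ and $(ae^{-\varepsilon\ell},be^{-\varepsilon\ell})\notin\mathcal B$. We show that whp no high submatrix has at least $a$ rows and $b$ columns.

As $c_1=c_2\to0$, both $\alpha$ and $\beta$ tend to zero. Our assumption therefore forces $a>e^{\varepsilon\ell}$. Set
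$$p=\log\frac na+\frac{\varepsilon\ell}2,\qquad q=\log\frac mb+\frac{\varepsilon\ell}2,\qquad r=\log a-\frac{\varepsilon\ell}2,\qquad\eta=\frac\varepsilon{8\kappa}.$$
Then $p,q,r\in[\varepsilon\ell/2,\kappa\ell]$. A solution of (4) would place $(ae^{-\varepsilon\ell},be^{-\varepsilon\ell})$ in $\mathcal B$. So Lemma 3.2 applies, and for large $\ell$ it gives
$$f=q/\delta(p,q)\le ae^{-\varepsilon\ell/4}.$$

Let $a'=\lfloor a/(4\log n)\rfloor$. On the event of Lemma 3.3, a high submatrix of the given size supplies a set $I$ of $a'$ rows with $\gamma(G_I)\ge b/(4m)\ge e^{-q}$. We have $f\log(n+1)=o(a')$ and $ne^{-p}/a'\to0$. By Lemma 3.4, such a set exists with probability $o(1)$.

Apply this to the boundedly many pairs whose coordinates are powers of $e^{\varepsilon\ell}$. Since $\mathcal B$ is closed under decreasing either coordinate, we obtain (i) with $3\varepsilon$ in place of $\varepsilon$. This suffices.

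**Proof of (ii).** One row gives a $1\times m$ bicluster, and one column gives a bicluster with at least $n/V$ rows. We may therefore assume $\min(a,b)\ge e^{\varepsilon\ell}$. Take $c$ as in (2). Then $\alpha,\beta\le\kappa\ell$ and $\omega\ge\varepsilon\ell$, so Lemma 3.1(b) gives $1/\lambda_1=O(\sqrt\ell)$.

Let $\Delta=3(\sum_kw_k^2)^{1/2}$ and
$$H=\Big\{\xi\in\mathbb R^d:\ 0\le\xi_1\le2,\ \ \Big|\sum_kw_k\xi_k^2-S\Big|\le\Delta\Big\}.$$
By Chebyshev's inequality, $\gamma(H)\ge0.477-2/9>1/4$. Define $s_1,s_2>0$ by $s_i^2=(S+\Delta)/c_i+h/\lambda_1$. The Cauchy–Schwarz inequality gives
$$\theta s_1s_2\ge S+\Delta+\theta h/\lambda_1.\tag{8}$$
Draw $\xi,\xi'$ independently from $\gamma$ conditioned on $H$. With $e_1$ the first coordinate vector, let $\mu$ and $\nu$ be the laws of
$$u=s_1e_1+(\sqrt{x_k}\,\xi_k)_k,\qquad v=s_2e_1+(\sqrt{y_k}\,\xi_k')_k.$$

On its support, $\mu$ has density $\gamma(H)^{-1}\exp(\alpha+\frac12(|u|^2-|\xi|^2))$ with respect to $\gamma$. Since $S/c_1\le2\alpha$ and $\Delta/c_1\le3\sqrt{2\alpha}$,
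$$|u|^2-|\xi|^2\le s_1^2+4s_1-\frac{S-\Delta}{c_1}=\frac{2\Delta}{c_1}+\frac h{\lambda_1}+4s_1=O(\sqrt\ell).$$
The same calculation applies to $\nu$. Thus
$$d\mu/d\gamma\le e^{\alpha+O(\sqrt\ell)},\qquad d\nu/d\gamma\le e^{\beta+O(\sqrt\ell)}.\tag{9}$$

Since $\xi_1,\xi_1'\ge0$, identity (3) gives
$$\frac\theta{\lambda_1}Z(u,v)\ge\theta s_1s_2+\sum_k\sqrt{w_k(1+w_k)}\,\xi_k\xi_k'.$$
By (8) and the definition of $H$, the event $Z\le h$ implies
$$Q:=\sum_k\Big[\frac{w_k}2(\xi_k^2+\xi_k'^2)+\sqrt{w_k(1+w_k)}\,\xi_k\xi_k'\Big]\le0.$$
For unconditioned Gaussian vectors, $\mathbf Ee^{-Q}=\prod_k(1+w_k)^{-1/2}=e^{-\omega}$. Therefore
$$(\mu\otimes\nu)\{Z\le h\}\le16e^{-\omega}.\tag{10}$$

Now apply rejection sampling to the row and column vectors. By (2) and (9), whp it yields at least $a'=\lceil ae^{-\varepsilon\ell/4}\rceil$ rows and $b'=\lceil be^{-\varepsilon\ell/4}\rceil$ columns. Keep the first $a'$ and $b'$ of them. Their vectors are independent, with laws $\mu$ and $\nu$.

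By (2) and (10), the expected number of entries at most $h$ in this submatrix is $o(\max(a',b'))$. Whp we can remove them all by deleting at most half of the longer side. All remaining entries have the same symbol.

To treat all $(a,b)\in\mathcal B$ at once, first round both coordinates down to powers of $e^{\varepsilon\ell/4}$. This leaves boundedly many pairs. ∎

### 3.3 Proof of Theorem 2.2

**Proof of (i).** Here we cannot afford the factor $e^{\varepsilon\ell}$ of Theorem 2.1. We instead apply Lemma 3.2 at every scale, down to constant $q$. Put
$$\eta=\varepsilon/20,\qquad\zeta=\varepsilon/40,\qquad\chi=\zeta/(2\kappa).$$
We first claim that there is a constant $q_0$ such that
$$q/\delta(p,q)\le e^{(1-\zeta)q}\qquad\text{if }p,q\ge q_0\text{ and }p+q\le(1+\varepsilon/2)\ell.\tag{11}$$
In this range $(p+q)/R\le1-5\eta$. If $\alpha\le(1+\eta)p$ and $\beta\le(1+\eta)q$, then Lemma 3.1(d) gives
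$$\omega\le(1+\eta)^2(1-5\eta)q<(1-2\eta)q.$$
So Lemma 3.2 applies with $r=(1-2\eta)q$. Since $\lambda_1^2p\le\lambda_1^2R\le1/2$, it gives $\delta(p,q)\ge(3q)^{-C}e^{-(1-\eta)q}$. This proves (11).

Next we show that, for a large constant $a_0$, whp
$$m\,\gamma(G_I)\le N|I|^{-1-\chi}\qquad\text{for all }I\text{ with }|I|\ge a_0.\tag{12}$$
Fix an integer $a\in[a_0,n]$, and let $q'=\log(ma^{1+\chi}/N)$. If $q'\le0$, then (12) is trivial for sets of size $a$. Otherwise put $q=\max(q',q_0)$ and $p=\log(n/a)+\zeta\ell$. For large $\ell$,
$$p+q\le\ell+\chi\log a+\zeta\ell+q_0\le(1+\varepsilon/2)\ell.$$
Also $e^q\le a^{1+\chi}$ if $a_0\ge e^{q_0}$. Hence (11) gives $q/\delta(p,q)\le a^{1-\zeta/2}$. By Lemma 3.4, for large $a_0$ the probability that (12) fails at size $a$ is at most
$$(n+1)^{a^{1-\zeta/2}}\big(2e^{1-\zeta\ell}\big)^{a/2}\le e^{-\zeta\ell a/4}.$$
Summing over $a$ proves (12).

Assume (12) and the event of Lemma 3.3. Consider a high $a\times b$ submatrix with $a_0\le a\le b$.

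- If $b\ge4a\log n$, these two facts give $ab\le4Na^{-\chi}$.
- If $b<4a\log n$, put $a'=\lfloor a/(4\log n)\rfloor$. Either $a'<a_0$, or the same two facts applied to $a'$ of the rows give $a'\le b\le4N(a')^{-1-\chi}$. In both cases $ab=O(N^{2/(2+\chi)}\log^3n)=o(N)$.

Consequently, for fixed $k\ge a_0$, whp every bicluster with both sides at least $2k$ has area at most $8Nk^{-\chi}+o(N)$. On the other hand, a single row or column gives $W_{n,m}\ge N/V$. Choose $k$ with $8k^{-\chi}<1/V$, and take $K=2k$.

**Proof of (iii).** By Theorem 2.1, it suffices to maximize $ab$ over $\mathcal B$. This problem is symmetric in $n$ and $m$, so assume $n\le m$.

Regard $\alpha,\beta,\omega$ as functions of $t$ along $c=(t,t+1)$, extended continuously to $t=0$. Put $\sigma=\alpha+\beta$ and $\Psi=\omega-\beta$. Lemma 3.1(e) gives
$$d\Psi=t\,d\sigma,\qquad d(\alpha+\omega)=(1+t)\,d\sigma.\tag{13}$$
Let $t^*$ be the point defining $\Gamma$, with $t^*=0$ if $R\ge\ell$. In both cases $\Gamma=\Psi(t^*)\ge\ell-\sigma(t^*)$.

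If $t^*>0$, the pair $(e^{\omega(t^*)},me^{-\beta(t^*)})$ lies in $\mathcal B$ and has product $me^\Gamma$. If $t^*=0$, we use $W_{n,m}\ge N/V$. This gives the lower bound.

For the upper bound, let $(a,b)$ satisfy (2) with a parameter $c'$, and mark the quantities belonging to $c'$ with primes. After exchanging the coordinates of $c'$ if $b<a$, we have
$$\log(ab/m)\le\min(\ell-\sigma',\ \omega'-\beta'),\qquad\text{where }\sigma'=\alpha'+\beta'.$$
If $\sigma'\ge\sigma(t^*)$, the first term is at most $\Gamma$. So suppose that $\sigma'<\sigma(t^*)$, and choose $t>0$ with $\omega(t)=\omega'$.

Apply Lemma 3.1(c) at $c=(t,t+1)$, with the vectors $x',y'$ of $c'$ and with $s_i^2=S'/c_i'$. Its hypotheses hold with $p=\alpha'$ and $q=\beta'$. By (3) and the convexity of $-\frac12\log(1-\rho^2)$,
$$\theta'\Big(s_1s_2-\sum_k\rho_k\sqrt{\tau_kx_k'y_k'}\Big)=\sum_k(\rho_k'-\rho_k)\frac{\rho_k'}{1-\rho_k'^2}\ge\omega'-\omega(t)=0.$$
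The lemma therefore gives $\beta(t)-\beta'\le t(\sigma'-\sigma(t))$. Hence
$$\omega'-\beta'\le\Psi(t)+t\big(\sigma(t^*)-\sigma(t)\big)\le\Psi(t^*)=\Gamma.$$
The last inequality follows from (13) and the monotonicity of $\sigma$, for either order of $t$ and $t^*$.

Finally, let $R<\ell$, and use $z=\alpha+\omega$ as the variable along the line. By (13) and the bound $z\le(1+t)^2R$,
$$\Gamma=\int_R^\ell\frac t{1+t}\,dz\ge\int_R^\ell\big(1-\sqrt{R/z}\big)\,dz=(\sqrt\ell-\sqrt R)^2.$$

**Proof of (ii).** If $R\le(1-\varepsilon)\ell$, the last bound gives $\Gamma\ge\varepsilon^2\ell/4$. Apply (iii) with $\varepsilon^2/20$ in place of $\varepsilon$. The claim about the sides follows because neither side exceeds $N$. ∎

### 3.4 Proof of Corollary 2.1

The hypothesis means that $\lambda_1^2\ell\to0$. Since $\sum_k\lambda_k^4\le\lambda_1^2$, Bernstein's inequality gives, for $0<\eta<1$ and an absolute constant $c_0>0$,
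$$\Pr\big\{|\langle\Lambda u_i,\Lambda u_{i'}\rangle-\mathbf 1_{\{i=i'\}}|>\eta\big\}\le2e^{-c_0\eta^2/\lambda_1^2}.$$
So whp all these deviations are $o(1)$.

Fix $k$ and condition on such row vectors. On any set of $a\le k$ rows, the columns of $X$ are independent centered Gaussian vectors with covariance within $o(1)$ of the identity. By Hoeffding's inequality and a union bound, whp every such set of rows agrees on $(P_a+o(1))m$ columns. The same argument for the transpose shows that, on every set of $b\le k$ columns, the most frequent word occurs in $(p_{\max}^b+o(1))n$ rows.

Now take $k$ larger than the constant $K$ of Theorem 2.2(i) and larger than the two maximizing integers. ∎

## Appendix: Proof of Lemma 3.1

By (1) and the implicit function theorem, each $w_k$ is smooth and strictly increasing in $c_1$ and in $c_2$. It tends to infinity when both do. We drop the index $k$ in calculations on one coordinate. From (3),
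$$\frac1x=1+\frac{\tau c_2y}{1+w},\qquad\Big(\frac1x-1\Big)\Big(\frac1y-1\Big)=\frac{\tau w}{1+w}.\tag{14}$$

**(a)** Each ray $c_1/c_2=z$ contains exactly one point with $\omega=r$, and this point depends continuously on $z$. On the resulting curve, $w_k\le e^{2r}$ and $\min(c_1,c_2)\ge e^{2r/d}-1$. Hence $\alpha\to0$ as $z\to\infty$, and $\beta\to0$ as $z\to0$.

If the first alternative never holds, the open sets $\{\alpha>p\}$ and $\{\beta>q\}$ cover the curve, and both are nonempty. The curve is connected, so they intersect.

**(b)** Since $w^2=\theta^2(1-x)(1-y)$,
$$w/\theta^2=\tau xy-(1-x)(1-y)\ge\tau-2(1-x)-2(1-y).$$
Summing gives $S/\theta^2\ge\lambda_1^{-2}-4(\alpha+\beta)$.

If $\lambda_1^2(\alpha+\beta)\ge1/8$, then $16\lambda_1^2\alpha\beta\ge\min(\alpha,\beta)$. Otherwise $S\ge\theta^2/(2\lambda_1^2)$. By (3) we also have $S^2\le4\theta^2\alpha\beta$, so $2\omega\le S\le8\lambda_1^2\alpha\beta$.

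**(c)** The function
$$\theta\rho\sqrt{\tau x'y'}+c_1D(x')+c_2D(y')$$
is convex in $(\log x',\log y')$. Its gradient vanishes at $(x,y)$, because $\theta\rho\sqrt{\tau xy}=w=c_1(1-x)=c_2(1-y)$. Its minimum is therefore $-\frac12(c_1\log x+c_2\log y)$. These minima sum over $k$ to $c_1\alpha+c_2\beta$. Combining this with $\theta s_1s_2\le\frac12(c_1s_1^2+c_2s_2^2)$ proves the claim.

**(d)** Put $\bar c=\min(1,c_2)$ and $z=w/c_2$. Then $1/y\ge1+z$, and
$$\frac{c_2}{1+w}\ge\frac{\bar c}{1+\bar cz}\ge\bar c-z.$$
By (14),
$$\frac1{xy}=\frac1y+\frac{\tau c_2}{1+w}\ge1+\tau\bar c\ge(1+\tau)^{\bar c}.$$
Thus $\alpha+\beta\ge\bar cR$. If $\alpha+\beta<R$, it follows that $c_2\le(\alpha+\beta)/R$. Now use $\omega\le c_2\beta$ from (3).

**(e)** When $c_2=c_1+1$, equation (1) is equivalent to $2x=1+(1-\tau)xy$. Hence $x=1/(2-(1-\tau)y)$ is a nondecreasing function of $y$. The second identity in (14) then makes $w$ a strictly decreasing function of $y$. As $t$ increases, $w$ increases, so $y$ decreases and $x$ does not increase. This proves the monotonicity claims. As $t\to0$, we have $w\to0$, $y\to1$ and $x\to1/(1+\tau)$, which gives the limits.

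Take the logarithmic differential of the second identity in (14) and multiply by $w$. The result is
$$d\log(1+w)=-c_1\,d\log x-c_2\,d\log y.$$
Summing over $k$ gives $d\omega=c_1\,d\alpha+c_2\,d\beta$.

Finally, since $c_2\ge1$, (14) gives $1/x\le1+\tau c_2\le(1+\tau)^{c_2}$. So $\alpha\le(1+t)R$. By (3), $\omega\le t\alpha$, and therefore $\alpha+\omega\le(1+t)^2R$. ∎
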